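\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\newcommand{\se}{\mathrm{se}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{One Model, Many Experiments:\\ Variance Reduction with an Arbitrary Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An experimentation platform can reduce variance by cross-fitting one machine learning predictor of an outcome and using it as a regression covariate in each of $M$ concurrent experiments. The usual justification assumes that the predictor converges. For a single experiment, the confidence interval can fail without this assumption. We prove that sharing the predictor replaces it. Outcomes and predictions must be bounded, but the learner is otherwise arbitrary and may be trained on all treatment assignments. Treatment effects and their interactions are unrestricted. The ordinary intervals then have nearly nominal coverage in all but a bounded number of experiments. The bound is polynomial in the number of folds and does not depend on $M$, the sample size, or the learner. With two folds, the whole vector of estimates can be coupled to a Gaussian sequence model, and simultaneous intervals for all $M$ effects are asymptotically exact, with no experiment excluded. The proofs rest on inequalities which limit how many independently randomized experiments one cross-fitted function can be adapted to.
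\end{abstract}

\section{Introduction}

Online platforms run many experiments at once on the same users, randomizing each independently of the rest \cite{tang}. Effects are small, so the estimates are routinely adjusted for covariates \cite{deng,lin}. Guo et al.\ \cite{guo} proposed MLRATE, which cross-fits a machine learning (ML) predictor of the outcome and enters it as the single covariate of a linear regression. To save computation, they suggest fitting the predictor once, on all users, and repeating only the regression for each experiment.

Their theory requires the fitted function to converge to a nonrandom limit. A platform has little means of enforcing this. Models grow with the data and are built by other teams, and two fits on independent samples may remain far apart at the sample size in use. The requirement also cannot simply be deleted. Each fold trains the predictor used on the other folds, so the folds' contributions to the estimate are dependent, and convergence is what makes that dependence vanish. Running many experiments seems to make matters worse, since ranking them and correcting for multiplicity rely on the joint law of the errors and on its far tails.

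We show that running many experiments with one model removes the difficulty. The paper has three main results.

First, for any number $K$ of folds, a shared learner can invalidate only boundedly many confidence intervals (CIs). For each tolerance there is a constant $D$ such that, in large samples, at most $K^D$ studentized errors are further than that tolerance from standard normal (Theorem \ref{thm:bulk}). There is no condition of convergence, stability or complexity. A learner that spoils $K$ experiments exists, and learners fitted separately for each experiment can spoil all of them.

Second, for $K=2$, the choice used in the empirical work of \cite{guo}, we determine the joint behavior of the errors (Theorem \ref{thm:two}). They can be coupled to independent Gaussians, their extremes have the Poisson limit of independent Gaussians, and their tail counts obey a uniform law of large numbers. Thus the usual simultaneous CIs are asymptotically exact for every learner, although a given marginal CI need not be.

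Third, the model may take the assignments themselves as features, so that each experiment is adjusted for the others. Coverage across the platform remains nominal as long as the average influence of one assignment on the prediction is small (Theorem \ref{thm:features}).

\section{Outcome prediction shared across experiments}

\subsection{Setup \& motivation}

There are $N$ users and $M$ experiments. User $i$ has a record $O_i=(X_i,T_i,Y_i,V_i)$, and the records are iid with law $P$ on a standard Borel space. Here $X_i$ holds the covariates, $Y_i\in[0,1]$ is the outcome, and $V_i$ is any further data available for training. The assignments $T_i=(T_{i1},\dots,T_{iM})$ are iid and independent of $X_i$. Each equals $1$ (treatment) with probability $p_1$, $0$ (control) with probability $p_0$, and $*$ (not enrolled) otherwise. The outcome may depend on the whole vector $T_i$ in any way. The effect of experiment $j$, averaged over the other assignments, is
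\[
\tau_j=E[Y_i\mid T_{ij}=1]-E[Y_i\mid T_{ij}=0].
\]

Split the users into $K\ge2$ folds $I_1,\dots,I_K$ of size $n=N/K$. A \emph{learner} is any measurable rule which, for each $k$, turns the records outside $I_k$ and an independent random seed into a function $\wh g_k$ from covariates to $[0,1]$. Put $g_i=\wh g_k(X_i)$ for $i\in I_k$, and
\[
H_{ij}=\frac{1\{T_{ij}=1\}}{p_1}-\frac{1\{T_{ij}=0\}}{p_0},\qquad \kappa=EH_{ij}^2=\frac1{p_1}+\frac1{p_0}.
\]

The effect of sharing is easiest to see for the unbiased estimator $\wh\tau_j^{\,\rm lin}=N^{-1}\sum_iH_{ij}(Y_i-g_i)$. An analyst who ignores dependence between folds takes its variance to be $\sigma_j^2/N$, where $\sigma_j^2=N^{-1}\sum_i\Var(H_{ij}(Y_i-g_i))$.

\begin{proposition}\label{prop:var}
For every learner and all $N$, $M$ and $K$,
\[
\sum_{j=1}^M\big|N\Var(\wh\tau_j^{\,\rm lin})-\sigma_j^2\big|\le\kappa(K-1)\,\frac1N\sum_{i=1}^NE\Var(g_i\mid X_i)\le\frac{\kappa(K-1)}4 .
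\]
\end{proposition}

The right side does not involve $M$. To distort experiment $j$, the predictions must be correlated with that experiment's assignments in the training data. The assignments of different experiments are orthogonal, so they compete for the same variance. Correct variances do not imply correct coverage, however. Our task is to extend this budget to the whole distribution, where dependence among three or more folds also matters.

\subsection{Related work}

The closest work is \cite{guo}, which analyzes one experiment with a convergent predictor. Convergence, to the truth or to some other limit, also underlies the guarantees for cross-fitted estimators in \cite{dml,wager,jinba,fava25,aipred}. Other central limit theorems replace it by algorithmic stability \cite{bayle,austern} or by a locality condition with a corrected variance \cite{fava26}. That some restriction is needed for a single estimate is known: see \cite{jiang} for high-dimensional regression, and \cite{loop} for a parity example which we adapt in Section \ref{sec:examples}. Sequential fitting avoids the problem through a martingale structure \cite{luedtke,lizhao}, but it changes the estimator and leaves early units with little training data. We keep ordinary cross-fitting and restrict only the range of the predictions.

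A second literature treats many estimates at once. Simultaneous inference with estimated nuisance functions is available under rate conditions \cite{belloni}. Without nuisance functions, normal calibration of $M$ independent $t$-statistics is accurate when $\log M=o(N^{1/3})$ \cite{fan}. We obtain the same range with an arbitrary shared learner. Analyses of collections of online experiments often start from independent Gaussian errors \cite{azevedo}, and Theorem \ref{thm:two} supports that model after ML adjustment. Information bounds for adaptive data analysis \cite{russo} do not give our results, because the fitted function may encode its entire training set.

Our proofs borrow from other fields. Cross-fitting has the structure of a number-on-the-forehead protocol, in which each player sees every input but one. Levine's hat problem \cite{alon} is a close relative of the case $M=1$. Proposition \ref{prop:decouple} combines the repeated Cauchy--Schwarz argument of Babai, Nisan and Szegedy \cite{bns} with the standard bound on total noisy influence \cite{odonnell}. Proposition \ref{prop:info} uses Schur orthogonality in the spirit of Gowers \cite{gowers}. We pass from real experiments to A/A tests with Marton's coupling \cite{marton}.

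\subsection{Estimation and inference with a shared model}

For a set $S$ of users, let $\bar Y_S$, $\bar g_S$, $\Var_S$ and $\Cov_S$ denote empirical moments over $S$. Fix a small $\nu>0$ and define
\[
b_S=\frac{\Cov_S(Y,g)}{\max\{\Var_S(g),\nu\}},\qquad v_S=\Var_S(Y-b_Sg).
\]
A subscript $jt$ refers to arm $t$ of experiment $j$, which has $N_{jt}$ users. A subscript $j$ on an empirical moment refers to the union of the two arms.

\begin{algo}[Shared MLRATE]\label{alg}\leavevmode
\begin{enumerate}
\item Fit $\wh g_1,\dots,\wh g_K$ once, and store the prediction $g_i$ for every user.
\item For each experiment $j$, return
\begin{align*}
\wh\tau_j&=\big[\bar Y_{j1}-b_{j1}(\bar g_{j1}-\bar g_j)\big]-\big[\bar Y_{j0}-b_{j0}(\bar g_{j0}-\bar g_j)\big],\\
\se_j^2&=\frac{v_{j1}}{N_{j1}}+\frac{v_{j0}}{N_{j0}}+\frac{(b_{j1}-b_{j0})^2\Var_j(g)}{N_{j1}+N_{j0}} .
\end{align*}
\end{enumerate}
\end{algo}

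The CIs have the form $\wh\tau_j\pm x\,\se_j$, so we study the studentized errors
\[
Z_j=(\wh\tau_j-\tau_j)/\se_j .
\]
We set $\se_j=0$ if an arm is empty, and $Z_j=0$ if $\se_j=0$.

\begin{remark}
When the predictions have variance at least $\nu$ in both arms, $\wh\tau_j$ is exactly the estimator of \cite{guo}, and $\se_j^2$ is a plug-in version of their asymptotic variance, rearranged. They assume that the variance of the predictor is bounded below. The floor $\nu$ lets us drop that assumption too.
\end{remark}

\begin{remark}\label{rem:subset}
Any fixed subset of the experiments again fits the setup, after moving the other assignments into $V_i$. A platform with several allocation ratios can therefore apply the results to each group of experiments with a common ratio.
\end{remark}

\begin{remark}
Sharing costs little precision. Let $\mu(X)=E[Y\mid X]$ and $\mu_{jt}(X)=E[Y\mid X,T_j=t]$. The best fixed adjustment function for experiment $j$ is $g_j^*=(\mu_{j1}/p_1+\mu_{j0}/p_0)/\kappa$. Using $\mu$ instead adds $\kappa E(\mu-g_j^*)^2$ to $N\Var(\wh\tau_j^{\,\rm lin})$. Bessel's inequality gives $\sum_jE(\mu_{jt}-\mu)^2\le1/(4p_t)$, so these losses also have a bounded sum.
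\end{remark}

\subsection{The asymptotic behavior of shared MLRATE}

We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Proofs are in the appendices.

\begin{assumption}\label{ass}
i) The constants $p_0,p_1,\nu$ are positive and fixed. ii) There is a fixed $c_0>0$ such that $E[\Var(Y\mid X,T)\mid T_j=t]\ge c_0$ for all $j$ and $t\in\{0,1\}$.
\end{assumption}

Condition ii) says that outcomes cannot be predicted perfectly. Neither condition involves the learner. In all limits below, $P$, the covariate space and the learner may change with $N$ and $M$.

The main tool for general $K$ is the following inequality. Think of $a_j^k$ as the assignments of experiment $j$ in fold $k$.

\begin{proposition}\label{prop:decouple}
Let $A^1,\dots,A^r$ be independent, where $A^k=(a_1^k,\dots,a_M^k)$ has iid entries with law $\mu_k$. Write $A^{-k}=(A^l)_{l\ne k}$. Let $f_k(\,\cdot\,;A^{-k})$ and $W=W(A^1,\dots,A^r)$ be measurable with values in $[-1,1]$, and put $\bar f_k=\int f_k(a;A^{-k})\,d\mu_k(a)$. Then
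\[
\frac1M\sum_{j=1}^M\bigg|E\bigg[W\Big(\prod_{k=1}^rf_k(a_j^k;A^{-k})-\prod_{k=1}^r\bar f_k\Big)\bigg]\bigg|\le9M^{-2^{-r}} .
\]
\end{proposition}

Thus a typical experiment behaves as if it had been randomized after all the models were fitted. The essential hypothesis is that $f_k$ is the same function for every $j$.

\begin{theorem}\label{thm:bulk}
Under Assumption \ref{ass}, for every $\eta>0$ there is $D=D(\eta,p_0,p_1,\nu,c_0)$ such that the following hold for every learner, every $M$, every $K\ge2$ and every $N\ge K^D$.
\begin{enumerate}
\item[(a)] All but at most $K^D$ experiments satisfy $\sup_x|\Pr(Z_j\le x)-\Phi(x)|\le\eta$.
\item[(b)] Every fixed set $J$ of at least $K^D$ experiments satisfies
\[
E\sup_x\Big|\frac1{|J|}\sum_{j\in J}1\{Z_j\le x\}-\Phi(x)\Big|\le\eta .
\]
\end{enumerate}
\end{theorem}

By (b), for fixed $K$ the realized fraction of 95\% CIs that cover tends to 95\% as $M,N\to\infty$, at any relative rate. In particular $M$ may be tiny compared with $N$. The $N$ predictions then have far more degrees of freedom than there are experiments, so uniform convergence over predictors is unavailable.

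With two folds we can control all experiments jointly. The next result says that the discretized scores of the two folds, which can have entropy of order $M$, share only $O(\log M)$ information.

\begin{proposition}\label{prop:info}
Let $A=(a_j)_{j\le M}$ and $B=(b_j)_{j\le M}$ be independent, each with iid entries. Let $f$ and $f'$ be measurable with values in $\{1,\dots,L\}$. The mutual information between $\ell=(f(a_j;B))_{j\le M}$ and $\ell'=(f'(b_j;A))_{j\le M}$ is at most $4L^2\log(M+1)$.
\end{proposition}

Let $R(x)=\#\{j:|Z_j|\ge x\}$, and let $\lambda(x)=2M\bar\Phi(x)$ be its mean under exact normality.

\begin{theorem}\label{thm:two}
Let Assumption \ref{ass} hold, let $K=2$, and let $M,N\to\infty$ with any sequence of learners.
\begin{enumerate}
\item[(a)] On an extended probability space there are a random scale $s>0$ and a vector $G\sim\mathcal N(0,I_M)$ independent of $s$ such that
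\[
\frac1M\sum_{j=1}^ME\min\big\{1,\ |Z_j-G_j|+|\se_j/s-1|\big\}\to0 .
\]
\end{enumerate}
Suppose in addition that $\log M=o(N^{1/3})$.
\begin{enumerate}
\item[(b)] If $\lambda(x_M)\to\lambda_0\in(0,\infty)$, then $R(x_M)$ converges in law to $\mathrm{Poisson}(\lambda_0)$.
\item[(c)] If $\lambda_M\to\infty$, then $\sup\{|R(x)/\lambda(x)-1|:x\ge0,\ \lambda(x)\ge\lambda_M\}\to_p0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume all the conditions of Theorem \ref{thm:two}, and fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\lambda(x_M)=-\log(1-\alpha)$, then $\Pr(|\wh\tau_j-\tau_j|<x_M\se_j\text{ for all }j)\to1-\alpha$.
\item[(b)] Let $\wh J$ be any data-dependent set of experiments, and give each a CI of nominal level $1-\alpha|\wh J|/M$, as in \cite{by}. For any $r_M\to\infty$, on the event $|\wh J|\ge r_M$, the fraction of these CIs that miss is at most $\alpha+o_p(1)$. The same bound holds for the false discovery proportion when $\wh J$ is the set rejected by the level-$\alpha$ Benjamini--Hochberg procedure \cite{bh} for the hypotheses $\tau_j=0$.
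\end{enumerate}
\end{corollary}

Part (a) is the limit of $\Pr(R(x_M)=0)$. In part (b), the number of misses or false rejections is at most $R(x)$ at the point where $\lambda(x)=\alpha|\wh J|$, and Theorem \ref{thm:two}(c) applies. In both parts, all standard errors are positive with probability tending to one by Lemma \ref{lem:linear} below.

\section{Counterexamples}\label{sec:examples}

The exceptions in Theorem \ref{thm:bulk} do occur, even when no treatment has any effect.

\begin{proposition}\label{prop:bad}
Let $p_0=p_1=1/2$ and $\nu<1/8$. For all $K\ge2$ and $M\ge1$ there are a learner and a law $P$, with $c_0=1/16$ and all $\tau_j=0$, such that for every $j$, as $N\to\infty$,
\[
Z_j\rightsquigarrow\sqrt{1-\frac1{6M}}\;G_0+\frac{\epsilon}{\sqrt{6KM}}\sum_{k=1}^K|G_k| .
\]
Here $G_0,\dots,G_K$ are standard normal, $\epsilon$ is a uniform sign, and all are independent. The limit has variance $1+(K-1)/(3\pi M)$.
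\end{proposition}

Take $M=K$. The limits have variance at least $1+1/(6\pi)$ and uniformly bounded fourth moments, so their Kolmogorov distance from $\Phi$ is bounded below uniformly in $K$. For small $\eta$, the worst-case number of exceptional experiments therefore lies between $K$ and $K^D$.

Now take the learner for $M=1$ and fit it separately for each experiment on a platform of any size. Every $Z_j$ then has a limit with variance $1+(K-1)/(3\pi)$. Hence Theorems \ref{thm:bulk} and \ref{thm:two} are false without sharing.

\section{Implementation}

The results favor a particular architecture: few folds, one stored prediction per user and metric, and no experiment-specific fitting beyond the linear regression. The team that builds the model must respect the fold boundaries, and must use only covariates at prediction time. It may otherwise train on anything.

The restriction at prediction time can be relaxed. For experiment $j$, the effects of the other experiments are noise, and their assignments are legitimate covariates. Suppose the learner returns functions $\wh g_k(X,T)\in[0,1]$. Let $\wh g_k^{(j)}$ be $\wh g_k$ averaged over the known law of $T_j$, and use $\wh g_k^{(j)}(X_i,T_i)$ as the covariate for experiment $j$. This still takes only $K$ fits. Define the average influence
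\[
\iota=\frac1{MK}\sum_{j,k}E\int\big(\wh g_k-\wh g_k^{(j)}\big)^2dP .
\]

\begin{theorem}\label{thm:features}
Let Assumption \ref{ass} hold, let $K$ be fixed, and let $M,N\to\infty$ with $\iota\to0$. The studentized errors of this procedure satisfy $\sup_x|M^{-1}\sum_j1\{Z_j\le x\}-\Phi(x)|\to_p0$.
\end{theorem}

The condition can be met by the form of the model, whatever the training method. Redrawing $T_j$ changes the output of a decision tree only if the user's path queries $T_j$. So any average of $[0,1]$-valued trees of depth at most $d$ has $\iota\le d/M$.

\section{Conclusion}

Fitting one predictor for all experiments was proposed as a way to save computation. It also makes the standard inference valid across the platform without convergence of the predictor.

The guarantees have limits. They do not certify the marginal CI of an experiment named in advance, and Proposition \ref{prop:bad} shows that they cannot. We assume bounded outcomes, independent users and independently randomized experiments. Our proof gives no useful value of $D$, so Proposition \ref{prop:var} is the better guide for moderate $M$. We do not know whether the number of exceptions is $O(K)$, or whether Theorem \ref{thm:two} holds for $K\ge3$.

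\appendix

\section{Proof of Proposition \ref{prop:var}}

Two summands of $\wh\tau_j^{\,\rm lin}$ from the same fold are independent with mean $\tau_j$ given the training data and the seed, so they are uncorrelated. Let $i\in I_k$ and $i'\in I_l$ with $k\ne l$. Since $H_{i'j}$ is centered and independent of $(O_i,g_{i'})$, and symmetrically, the covariance of the two summands is $E[H_{ij}H_{i'j}g_ig_{i'}]$.

Let $\mathcal F$ be generated by the seed, all covariates, and the records outside $I_k\cup I_l$. Given $\mathcal F$, the product $H_{ij}g_{i'}$ depends only on fold $k$, and $H_{i'j}g_i$ only on fold $l$. So the covariance is $E[c_{ii'j}c_{i'ij}]$, where $c_{ii'j}=E[g_iH_{i'j}\mid\mathcal F]$. The $H_{i'j}$ are conditionally centered and orthogonal, so Bessel's inequality gives
\[
\sum_j\sum_{i'\in I_l}c_{ii'j}^2\le\kappa\Var(g_i\mid\mathcal F).
\]
By $|xy|\le(x^2+y^2)/2$, the absolute covariances summed over $j$, $i\in I_k$ and $i'\in I_l$ are at most $\frac\kappa2\sum_{i\in I_k\cup I_l}E\Var(g_i\mid X_i)$. Sum over ordered pairs $(k,l)$ and divide by $N$. \qed

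\section{Proof of Proposition \ref{prop:decouple}}

We use the Hoeffding decomposition. A square-integrable function $F$ of independent variables $(a_j)_{j\le M}$ is an orthogonal sum $\sum_{S\subset[M]}F_S$, where $F_S$ depends only on $(a_j)_{j\in S}$ and is centered in each of them. If $A'$ is obtained from $A$ by redrawing the coordinates outside $J$, then $E[F(A)F(A')]=\sum_{S\subset J}EF_S^2$.

Let $\epsilon_r$ be the supremum of the left side of the proposition over all instances with $r$ arrays. Then $\epsilon_0=0$ and $\epsilon_r\le2$. We prove that
\begin{equation}\label{eq:rec}
\epsilon_r\le\epsilon_{r-1}+\sqrt{1/M+2\epsilon_{r-1}} .
\end{equation}
This suffices. If $\epsilon_{r-1}\le9x^2$ with $x=M^{-2^{-r}}$, then $\epsilon_{r-1}\le\sqrt{2\epsilon_{r-1}}\le\sqrt{18}\,x$, and so $\epsilon_r\le(\sqrt{18}+\sqrt{19})x\le9x$.

\paragraph{Step 1.} For $\mathbf a=(a^1,\dots,a^{r-1})$ put
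\[
F^{\mathbf a}=W\prod_{k<r}f_k(a^k;A^{-k}),\qquad F^j=W\prod_{k<r}f_k(a_j^k;A^{-k}).
\]
The $j$th expectation in the proposition equals
\[
E\Big[W\bar f_r\Big(\prod_{k<r}f_k(a_j^k;A^{-k})-\prod_{k<r}\bar f_k\Big)\Big]+E\big[(f_r(a_j^r;A^{-r})-\bar f_r)F^j\big].
\]
Given $A^r$, the first term is an instance with $r-1$ arrays and weight $W\bar f_r$. Its absolute value therefore averages to at most $\epsilon_{r-1}$.

Decompose $F^j$ and $F^{\mathbf a}$ as functions of $A^r$, with the other arrays held fixed. With $\mu=\bigotimes_{k<r}\mu_k$, set
\[
w_{j,S}=E(F^j_S)^2,\qquad w_S=\int E(F_S^{\mathbf a})^2\,d\mu(\mathbf a).
\]
Note that $\sum_Sw_S\le1$. Given $A^{-r}$, the factor $f_r(a_j^r;A^{-r})-\bar f_r$ is a centered function of $a_j^r$ alone, with variance at most one. So the second term is at most $\sqrt{w_{j,\{j\}}}$ in absolute value.

\paragraph{Step 2.} For $J\subset[M]$, let $A'$ be $A^r$ with the coordinates outside $J$ redrawn, and define
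\[
\Gamma_j(J)=E[F^j(A^r)F^j(A')]=\sum_{S\subset J}w_{j,S},\qquad
\Gamma(J)=\int E[F^{\mathbf a}(A^r)F^{\mathbf a}(A')]\,d\mu(\mathbf a)=\sum_{S\subset J}w_S .
\]
Condition on $(A^r,A')$. The product of the two copies of $W$ is a weight. For $k<r$, the product of the two copies of $f_k$ depends on $A^k$ only through its first argument. This is again an instance with $r-1$ arrays, and hence
\begin{equation}\label{eq:gamma}
\frac1M\sum_j|\Gamma_j(J)-\Gamma(J)|\le\epsilon_{r-1}\qquad\text{for every }J .
\end{equation}

\paragraph{Step 3.} Let $J$ be a uniformly random subset of $[M]$. Let $\chi_j=1$ if $j\in J$ and $\chi_j=-1$ otherwise. Then
\[
2E_J[\chi_j\Gamma_j(J)]=\sum_{S\ni j}2^{1-|S|}w_{j,S}\ge w_{j,\{j\}},\qquad
\sum_j2E_J[\chi_j\Gamma(J)]=\sum_S|S|2^{1-|S|}w_S\le1 .
\]
Together with \eqref{eq:gamma}, this gives $M^{-1}\sum_jw_{j,\{j\}}\le1/M+2\epsilon_{r-1}$. Step 1 and the Cauchy--Schwarz inequality now give \eqref{eq:rec}. \qed

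\section{Proof of Theorem \ref{thm:bulk}}\label{app:bulk}

From here on, $c$ and $C$ are positive constants that depend only on $p_0,p_1,\nu,c_0$ and may change from line to line. Constants $C_r$ may also depend on $r$. The lemmas are proved in Appendix \ref{app:aux}.

\paragraph{Step 1: reduction to A/A tests.} Outcomes depend on all the assignments, so Proposition \ref{prop:decouple} does not apply directly. We use nearby assignments that are independent of the rounded outcomes $\wt Y_i=\lfloor MY_i\rfloor/M$.

\begin{lemma}\label{lem:couple}
The records can be realized as $O_i=\psi(X_i,\wt Y_i,\omega_i,\wt T_i)$ for a measurable $\psi$ and iid arguments, where $\wt T_i$ has the law of $T_i$ and is independent of $(X_i,\wt Y_i,\omega_i)$. Moreover, $\delta_j=\Pr(\wt T_{ij}\ne T_{ij})+1/M$ satisfies $\sum_j\delta_j^2\le C\log(M+1)$.
\end{lemma}

Let $\mathcal C$ be generated by the seed and all $(X_i,\wt Y_i,\omega_i)$. Put $a_j^k=(\wt T_{ij})_{i\in I_k}$ and $A^k=(a_j^k)_{j\le M}$. Given $\mathcal C$, the $a_j^k$ are iid, and for $i\in I_k$ the prediction $g_i$ is a function of $A^{-k}$. The learner is still run on the original records. Define $\wt H_{ij}$ from $\wt T_{ij}$ as $H_{ij}$ was defined from $T_{ij}$.

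For $m\in[0,1]^5$, read as the means of $(Y,g,Y^2,Yg,g^2)$, let
\begin{align*}
\beta_1(m)&=\frac{m_4-m_1m_2}{\max\{m_5-m_2^2,\nu\}},\qquad \beta_0(m)=m_1-\beta_1(m)m_2,\\
Q(m;\beta)&=m_3-2\beta_0m_1-2\beta_1m_4+\beta_0^2+2\beta_0\beta_1m_2+\beta_1^2m_5 .
\end{align*}
Thus $Q$ is the mean of $(Y-\beta_0-\beta_1g)^2$. It is affine in $m$, and $\beta(\cdot)$ is bounded and Lipschitz. Let $\wt m^k$ be the average of $(\wt Y_i,g_i,\wt Y_i^2,\wt Y_ig_i,g_i^2)$ over $I_k$, and let $\wt m$ be its average over all users. With $c_1=p_1c_0/2$, define
\[
e_i=\wt Y_i-\beta_0(\wt m)-\beta_1(\wt m)g_i,\qquad v=\frac1N\sum_ie_i^2,\qquad
Z_j^*=\frac{\sum_i\wt H_{ij}e_i}{\sqrt{\kappa N\max\{v,c_1\}}} .
\]

\begin{lemma}\label{lem:linear}
Let $M\ge C$ and $1\le u\le cN/K$. For each $j$, with probability at least $1-CKe^{-u}$, we have $n^{-1}\sum_{i\in I_k}e_i^2\ge c_1$ for all $k$, $N\se_j^2\ge c$, $|Z_j|+|Z_j^*|\le C\sqrt{Ku}$, and
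\[
|Z_j-Z_j^*|+\big|\sqrt N\,\se_j-\sqrt{\kappa v}\big|\le C\big(\sqrt{Ku\,\delta_j}+Ku/\sqrt N\big).
\]
\end{lemma}

By Remark \ref{rem:subset}, it is enough to prove (b) for $J=[M]$. Assumption \ref{ass} is preserved when experiments are dropped, by the law of total variance. If no $D$ worked, there would be a sequence of counterexamples with $\log K=o(\log\min\{M,N\})$. So it suffices to show that, along any sequence with this property, the empirical law of the $Z_j$ converges weakly in probability to $\Phi$.

Take $u=\log\min\{M,N\}$ in Lemma \ref{lem:linear}. Since $M^{-1}\sum_j\delta_j\le C\sqrt{\log M/M}$, we obtain $\Pr(v\ge c_1)\to1$ and
\begin{equation}\label{eq:close}
\frac1M\sum_jE\min\Big\{1,\ |Z_j-Z_j^*|+\big|\sqrt N\,\se_j-\sqrt{\kappa v}\big|\Big\}\to0 .
\end{equation}
It remains to treat the $Z_j^*$.

\paragraph{Step 2: moments.} For $h\in\{1,\wt Y,g\}$ let $\xi_j^{k,h}=N^{-1/2}\sum_{i\in I_k}\wt H_{ij}h_i$. Given $\mathcal C$, this is a function of $a_j^k$ and $A^{-k}$, and the function does not depend on $j$. By Hoeffding's inequality it is sub-Gaussian with parameter $C$. Moreover, $Z_j^*$ is a linear combination of these $3K$ variables, with bounded random coefficients that do not depend on $j$. Let $Z^\circ$ be the same combination evaluated on a fresh independent column of assignments, and let $E^\circ$ integrate over that column only.

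Expand $(Z_j^*)^r$ into $(3K)^r$ monomials, and clip each $\xi_j^{k,h}$ to $[-\log M,\log M]$. By H\"older's inequality, clipping changes each monomial by at most $C_r/M$ in $L^1$. The same is true for $Z^\circ$. A monomial involves at most $r$ folds. Condition on $\mathcal C$ and on the arrays of the remaining folds, and group the factors by fold. Apply Proposition \ref{prop:decouple}, taking for $W$ the sign of $M^{-1}\sum_j\prod_kf_k(a_j^k;A^{-k})-\prod_k\bar f_k$. Summing over monomials,
\[
E\Big|\frac1M\sum_j(Z_j^*)^r-E^\circ(Z^\circ)^r\Big|\le C_r(K\log M)^rM^{-2^{-r}}\to0 .
\]
On $\{v\ge c_1\}$, the variable $Z^\circ$ is conditionally a sum of independent centered terms, each bounded by $C/\sqrt N$, with total variance one. Its conditional moments are therefore within $C_r/\sqrt N$ of the Gaussian moments. So every empirical moment of $(Z_j^*)_{j\le M}$ converges in probability to its Gaussian value. The method of moments and \eqref{eq:close} prove (b).

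\paragraph{Step 3: counting exceptions.} Let $L=\lceil2/\eta\rceil$. If experiment $j$ violates (a), then $|\Pr(Z_j\le x)-\Phi(x)|>\eta/2$ at one of the points $x=\Phi^{-1}(l/L)$, $0<l<L$. Sort the violating experiments into fewer than $2L$ classes, by the point and the sign of the difference. Each nonempty class violates the inequality in (b) with $\eta/2$ in place of $\eta$. It thus has fewer than $K^{D'}$ members, where $D'$ is the exponent for $\eta/2$. Since $K\ge2$, we may take $D=D'+\log_2(2L)$. \qed

\section{Proof of Proposition \ref{prop:info}}

The symmetric group on $[M]$ acts on vectors by permuting coordinates. Write $A=\pi A^0$ and $B=\pi'B^0$, where $(A^0,B^0)$ has the law of $(A,B)$ and $\pi,\pi'$ are independent uniform permutations. Condition on $(A^0,B^0)$. Then
\[
\ell=\pi\,x(\pi'),\qquad \ell'=\pi'\,y(\pi)
\]
for fixed maps $x,y$ from permutations to $[L]^M$. Let $p(\cdot,\cdot)$ be the conditional probability mass function of $(\ell,\ell')$, and let $\Omega(z)$ be the orbit of $z\in[L]^M$.

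For each orbit $\Omega$, split the real space $L^2(\Omega)$, with the uniform probability measure, into orthogonal irreducible subspaces. Let $m$ be the total number of subspaces over all orbits. The projections onto them are linearly independent and commute with the group. So $m$ is at most the number of orbits on $[L]^M\times[L]^M$, which is at most $(M+1)^{L^2}$.

Take one such subspace, with orthonormal basis $\phi=(\phi_1,\dots,\phi_d)$, extended by zero off its orbit. Then $\phi(\pi z)=\rho(\pi)\phi(z)$ for an irreducible orthogonal representation $\rho$. The norm $|\phi|$ is constant on the orbit, so $|\phi|^2\le d$ everywhere. Real irreducible representations of the symmetric group are absolutely irreducible. Schur orthogonality therefore says that the functions $\sqrt d\,\rho_{as}(\pi)$ are orthonormal. Take a second subspace with data $\phi',d',\rho'$. By the independence of $\pi$ and $\pi'$,
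\[
E[\phi_a(\ell)\phi'_b(\ell')]=\sum_{s,t}E\big[\rho_{as}(\pi)\,\phi'_t(y(\pi))\big]\;E\big[\rho'_{bt}(\pi')\,\phi_s(x(\pi'))\big].
\]
Apply Cauchy--Schwarz in $(s,t)$, sum over $(a,b)$, and use Bessel's inequality in each factor:
\[
\sum_{a,b}\big(E[\phi_a(\ell)\phi'_b(\ell')]\big)^2\le\frac{E|\phi'(y(\pi))|^2}{d}\cdot\frac{E|\phi(x(\pi'))|^2}{d'}\le1 .
\]
Summing over the $m^2$ pairs of subspaces and using Parseval's identity,
\[
\sum_{z,z'}|\Omega(z)|\,|\Omega(z')|\,p(z,z')^2\le m^2 .
\]
Let $\Ent$ denote Shannon entropy. Jensen's inequality now gives
\[
\Ent(\ell,\ell')\ge\Ent(\ell,\ell'\mid A^0,B^0)\ge E\log|\Omega(\ell)|+E\log|\Omega(\ell')|-2L^2\log(M+1).
\]
There are at most $(M+1)^L$ orbits in $[L]^M$, so $\Ent(\ell)\le E\log|\Omega(\ell)|+L\log(M+1)$, and likewise for $\ell'$. The mutual information is thus at most $(2L^2+2L)\log(M+1)$. \qed

\section{Proof of Theorem \ref{thm:two}}

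We keep the notation of Appendix \ref{app:bulk}, and put $\gamma=(\log M)^{-3}$.

\paragraph{Step 1: freezing the regression coefficients.} Let $\Theta_k$ be $\wt m^k$ with each coordinate rounded down to a multiple of $\gamma$. Given $\mathcal C$, it is a function of $A^{3-k}$. The pair $\Theta=(\Theta_1,\Theta_2)$ takes at most $(\log M)^C$ values. For a value $\theta$, put $\beta^\theta=\beta((\theta_1+\theta_2)/2)$ and $v_k=Q(\theta_k;\beta^\theta)$. Call $\theta$ \emph{regular} if $v_1,v_2\ge c_1/2$. By Lemma \ref{lem:linear}, $\Theta$ is regular with probability tending to one.

Fix a regular $\theta$. For $i\in I_k$, let $e_i^\theta=\wt Y_i-\beta_0^\theta-\beta_1^\theta g_i$ if $\Theta_k=\theta_k$, and $e_i^\theta=1$ otherwise. Define
\[
\zeta_j^k=\frac{\sum_{i\in I_k}\wt H_{ij}e_i^\theta}{\sqrt{\kappa\sum_{i\in I_k}(e_i^\theta)^2}},\qquad w_k=\sqrt{\frac{v_k}{v_1+v_2}}\ge c .
\]
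Given $\mathcal C$, $\zeta_j^k$ is a function of $a_j^k$ and $A^{3-k}$, the same for every $j$. Given also $A^{3-k}$, it is a standardized sum of independent terms bounded by $C/\sqrt N$.

Let $Z_j'=w_1\zeta_j^1+w_2\zeta_j^2$, evaluated at $\theta=\Theta$. When $\Theta$ is regular and $v\ge c_1$, both $Z_j'$ and $Z_j^*$ are linear combinations of the six variables $\xi_j^{k,h}$, with coefficients that differ by at most $C\gamma$. These variables are sub-Gaussian. Hence, with probability tending to one,
\begin{equation}\label{eq:freeze}
\max_j|Z_j^*-Z_j'|\le C\gamma\sqrt{\log M},\qquad |v-(v_1+v_2)/2|\le C\gamma .
\end{equation}

\paragraph{Step 2: proof of (a).} Condition on $\mathcal C$ and fix a regular $\theta$. Append an independent uniform variable to each $a_j^k$. Use it to form the randomized probability integral transform $U_j^k$ of $\zeta_j^k$, relative to its law given $A^{3-k}$. By the Berry--Esseen theorem, $|U_j^k-\Phi(\zeta_j^k)|\le C/\sqrt N$.

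Let $L=\lceil\log M\rceil$ and $\ell_j^k=\lceil LU_j^k\rceil$. Each of $\ell^1,\ell^2$ is uniform on $[L]^M$. So their mutual information is the Kullback--Leibler divergence of their joint law from the uniform law, and Proposition \ref{prop:info} bounds it by $4L^2\log(M+1)$. Let $d_\theta$ be the same divergence computed conditionally on $\{\Theta=\theta\}$. Revealing the indicator of an event lowers entropy by at most $\log2$, so
\[
\Pr(\Theta=\theta\mid\mathcal C)\,d_\theta\le4L^2\log(M+1)+\log2 .
\]
On each event $\{\Theta=\theta\}$, use Marton's inequality \eqref{eq:marton} to couple the $2M$ labels to iid uniform labels $\wt\ell_j^k$. The expected number of disagreements is at most
\[
\sum_{\theta\text{ regular}}\Pr(\Theta=\theta\mid\mathcal C)\sqrt{Md_\theta}\le\sqrt M(\log M)^C=o(M).
\]

Set $G_j^k=\Phi^{-1}((\wt\ell_j^k-\wt U_j^k)/L)$ with fresh uniforms $\wt U_j^k$. Given $(\mathcal C,\Theta)$ these are iid standard normal. When the labels agree, $|\Phi(G_j^k)-\Phi(\zeta_j^k)|\le1/L+C/\sqrt N$. Since $\Phi^{-1}$ is uniformly continuous on compact subsets of $(0,1)$, we get $G_j^k-\zeta_j^k\to_p0$ for a uniformly random index $j$.

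Take $G_j=w_1G_j^1+w_2G_j^2$ and $s^2=\kappa(v_1+v_2)/(2N)$. If $\Theta$ is not regular, take $s=1$ and a fresh Gaussian vector. Then $G\sim\mathcal N(0,I_M)$ given $\Theta$, and $s$ is a function of $\Theta$. Part (a) follows from \eqref{eq:close} and \eqref{eq:freeze}.

\paragraph{Step 3: tail counts.} Now assume $\log M=o(N^{1/3})$. We need a version of Proposition \ref{prop:decouple} for rare events. Write $(M)_r=M(M-1)\cdots(M-r+1)$.

\begin{lemma}\label{lem:rare}
Let $A$ and $B$ be as in Proposition \ref{prop:info}. For $l\le r$, let $f_l(\cdot\,;B)$ and $f'_l(\cdot\,;A)$ take values in $[0,1]$. Suppose that their means in the first argument satisfy $\bar f_l\le q_l$ and $\bar f'_l\le q'_l$ for constants $q_l,q'_l$. Let $W(B),W'(A)\in[0,1]$. Then, summing over distinct $j_1,\dots,j_r$,
\begin{multline*}
\bigg|E\bigg[WW'\Big(\sum_{j_1,\dots,j_r}\prod_lf_l(a_{j_l};B)f'_l(b_{j_l};A)-(M)_r\prod_l\bar f_l\bar f'_l\Big)\bigg]\bigg|\\
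\le r!\bigg[\prod_lM\Big(q_l+\sqrt{q_l/M}\Big)\Big(q'_l+\sqrt{q'_l/M}\Big)-\prod_lMq_lq'_l\bigg].
\end{multline*}
\end{lemma}

A \emph{cell} is a square $[z_1,z_1+\gamma)\times[z_2,z_2+\gamma)$ with $z_k\in\gamma\mathbb Z$ and $|z_k|\le3\sqrt{\log M}$. There are at most $(\log M)^C$ cells. Since $(\log M)^{3/2}/\sqrt N\to0$, Bernstein's inequality gives
\[
\Pr\big(\zeta_j^k\in[z_k,z_k+\gamma)\mid\mathcal C,A^{3-k}\big)\le q(z_k):=Ce^{-z_k^2/2}.
\]
It also shows that, for each regular $\theta$, the pair $(\zeta_j^1,\zeta_j^2)$ misses all cells with probability $O(M^{-4})$.

For $0\le x\le\sqrt{2\log M}$, let $\mathcal D_x$ be the union of the cells with $|w_1z_1+w_2z_2|\ge x$. At $\theta=\Theta$, let $\wt R(x)$ be the number of $j$ with $(\zeta_j^1,\zeta_j^2)\in\mathcal D_x$. Let $\varpi(x)$ be the conditional probability of the same event for a fresh column. Set both to zero if $\Theta$ is not regular.

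We use the Cram\'er--Feller theorem \cite{feller}: if $S$ is a standardized sum of independent centered terms bounded by $\epsilon$, then $\Pr(S\ge x)=\bar\Phi(x)\exp\{O(\epsilon(1+x^3))\}$ for $0\le x\le c/\epsilon$ and $\epsilon\le c$. Rounding to a cell moves $w_1\zeta^1+w_2\zeta^2$ by at most $2\gamma$. Therefore
\begin{equation}\label{eq:ideal}
M\varpi(x)=(1+o(1))\lambda(x)
\end{equation}
uniformly over the range of $x$ and over all realizations with $\Theta$ regular.

Put $\Lambda=Me^{-x^2/2}$, so that $1\le\Lambda\le C\sqrt{\log M}\,\lambda(x)$. For a cell in $\mathcal D_x$, Cauchy--Schwarz gives $x^2\le z_1^2+z_2^2$ and $x^2\le(1-w_2^2/2)(z_1^2+2z_2^2)$, and similarly with the indices exchanged. Write $q=q(z_1)$ and $q'=q(z_2)$. As the $w_k$ are bounded below, there is a constant $c_2\in(0,1)$ such that
\[
Mqq'\le C\Lambda,\qquad Mqq'\max\{q,q'\}\le C\Lambda(\Lambda/M)^{c_2}.
\]
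It follows that
\[
M\big(q+\sqrt{q/M}\big)\big(q'+\sqrt{q'/M}\big)-Mqq'=\sqrt{Mq^2q'}+\sqrt{Mqq'^2}+\sqrt{qq'}\le C\Lambda M^{-c_2/2}.
\]
Apply Lemma \ref{lem:rare} given $\mathcal C$, with $A=A^1$, $B=A^2$, $W=1\{\Theta_1=\theta_1\}$ and $W'=1\{\Theta_2=\theta_2\}$. Sum over regular $\theta$ and over $r$-tuples of cells. For fixed $r\ge1$ and large $M$,
\begin{equation}\label{eq:fact}
\big|E(\wt R(x))_r-(M)_rE\varpi(x)^r\big|\le\lambda(x)^rM^{-c_2/3}.
\end{equation}

For fixed $\theta$, $\varpi(x)$ is a sum over cells of products $\bar f(B)\bar f'(A)$. Applying the lemma with $r=1$, and with the extra factors $\bar f/q$ and $\bar f'/q'$ in $W$ and $W'$, gives in the same way
\[
\big|ME[\wt R(x)\varpi(x)]-M^2E\varpi(x)^2\big|\le\lambda(x)^2M^{-c_2/3}.
\]
Combine this with \eqref{eq:ideal}, and with \eqref{eq:fact} for $r=1,2$. For $\lambda(x)\ge1$,
\begin{equation}\label{eq:second}
E\big(\wt R(x)-M\varpi(x)\big)^2\le2\lambda(x)+4\lambda(x)^2M^{-c_2/3}.
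\end{equation}

If $\lambda(x_M)\to\lambda_0>0$, then $x_M\le\sqrt{2\log M}$ eventually. By \eqref{eq:ideal} and \eqref{eq:fact}, the $r$th factorial moment of $\wt R(x_M)$ tends to $\lambda_0^r$. This proves (b) for $\wt R$.

For (c), fix $\eta\in(0,1)$ and take the points $x_l$, $l\ge0$, with $\lambda(x_l)=M(1+\eta)^{-l}\ge\lambda_M/2$. By \eqref{eq:second} and Chebyshev's inequality,
\[
\sum_l\Pr\big(|\wt R(x_l)-M\varpi(x_l)|>\eta\lambda(x_l)\big)\le\frac C{\eta^3}\Big(\frac1{\lambda_M}+M^{-c_2/3}\log M\Big)\to0 .
\]
Now \eqref{eq:ideal} and the monotonicity of $\wt R$ prove (c) for $\wt R$, since $\eta$ was arbitrary.

\paragraph{Step 4: return to the original experiments.} Let $J_0=\{j:\delta_j>(\log M)^{-3}\}$. By Lemma \ref{lem:couple}, $|J_0|\le C(\log M)^7$. Use Lemma \ref{lem:linear} with $u=3\log M$ for $j\notin J_0$, and with $u=8\log\log M$ for $j\in J_0$. With \eqref{eq:freeze}, this shows that with probability tending to one
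\[
\max_{j\notin J_0}|Z_j-Z_j'|+2\gamma\le\epsilon_M,\qquad \max_{j\in J_0}(|Z_j|+|Z_j'|)\le C\sqrt{\log\log M},
\]
where
\[
\epsilon_M=C\Big(\frac1{\log M}+\frac{\log M}{\sqrt N}\Big)=o\big((\log M)^{-1/2}\big).
\]
We may also assume that every pair $(\zeta_j^1,\zeta_j^2)$ lies in a cell. Then, for the values of $x$ in (b) and (c),
\[
\wt R(x+\epsilon_M)-\Delta(x)\le R(x)\le\wt R((x-\epsilon_M)_+)+\Delta(x),\qquad \Delta(x)=|J_0|\,1\{x\le C\sqrt{\log\log M}\}.
\]
Shifting $x$ by $\epsilon_M$ changes $\lambda(x)$ by a factor $1+o(1)$, uniformly. Also $\sup_x\Delta(x)/\lambda(x)\to0$, and $\Delta(x_M)=0$ eventually. So (b) and (c) pass from $\wt R$ to $R$. \qed

\section{Proof of Proposition \ref{prop:bad}}

Let $x_0,x_1,x_2$ be uniform signs and let $d$ be uniform on $[M]$, all independent of each other and of $T$. Put $X=(x_0,x_1,d)$ and $Y=\frac12+\frac14(x_0+x_2)$. With $\varepsilon_{ij}=2T_{ij}-1$ and $\sign0=1$, define
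\[
\zeta_{kj}=\sqrt{\frac Mn}\sum_{i\in I_k:\,d_i=j}\varepsilon_{ij}x_{i1},\qquad s_{kj}=\prod_{l\ne k}\sign\zeta_{lj},\qquad \wh g_k(X)=\frac12+\frac{x_0+s_{kd}\,x_1}4 .
\]
This is a learner, since $s_{kj}$ does not use fold $k$. For each of the finitely many sign patterns, the slopes in both arms tend to $1/2$ and the residual variances tend to $6/64$. Thus
\[
Z_j=\frac1{\sqrt{6N}}\sum_k\sum_{i\in I_k}\varepsilon_{ij}\big(x_{i0}+2x_{i2}-s_{kd_i}x_{i1}\big)+o_p(1).
\]
Consider the normalized sums of $\varepsilon_{ij'}x_{ih}$ over the users in a given fold with a given value of $d_i$. They are uncorrelated across folds, values of $d_i$, $j'$ and $h$, so they converge jointly to independent normals.

The terms of $Z_j$ that contain $x_{i1}$ and have $d_i=j$ contribute
\[
-(6KM)^{-1/2}\Big(\prod_l\sign\zeta_{lj}\Big)\sum_k|\zeta_{kj}| .
\]
The signs in the remaining terms come from other experiments. Those terms therefore contribute, in the limit, an independent normal variable with variance $1-1/(6M)$. The variance formula follows from $E(\sum_k|G_k|)^2=K+2K(K-1)/\pi$. \qed

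\section{Proof of Theorem \ref{thm:features}}

Fix $\eta>0$ and an integer $m\ge K^D$, with $D$ from Theorem \ref{thm:bulk}. Independently of the data, draw a uniform $m$-subset $J$ of the experiments and a uniform $j\in J$. Let $\wh g_k^{(J)}$ be $\wh g_k$ averaged over all the assignments in $J$, and let $Z_j^J$ be the studentized error obtained with this covariate. Given $J$, the experiments in $J$ share a model whose covariate vector is $(X,T_{J^c})$. Hence Theorem \ref{thm:bulk}(b) applies to $(Z_j^J)_{j\in J}$.

By the Hoeffding decomposition in $T$,
\[
\int\big(\wh g_k^{(j)}-\wh g_k^{(J)}\big)^2dP\le\sum_{l\in J}\int\big(\wh g_k-\wh g_k^{(l)}\big)^2dP .
\]
So the differences $h_i$ between the two covariates satisfy $N^{-1}\sum_iEh_i^2\le m\iota\to0$. The two sets of arm moments, and hence the slopes and the values of $N\se_j^2$, differ by $o_p(1)$. The latter are bounded away from zero in probability by Lemma \ref{lem:linear}.

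Neither covariate depends on $T_{ij}$. Conditioning on the training data, one fold at a time, gives
\[
E\Big(N^{-1/2}\sum_i(1\{T_{ij}=t\}-p_t)h_i\Big)^2\le Km\iota .
\]
By \eqref{eq:id1} and \eqref{eq:id2} below, in which all other normalized sums are $O_p(1)$, we conclude that $Z_j-Z_j^J\to_p0$.

Let $\phi$ be a monotone Lipschitz function with values in $[0,1]$. The average of $\phi(Z_j)$ over $[M]$ is the mean over $J$ of its average over $J$. Therefore
\[
\limsup E\Big|\frac1M\sum_j\phi(Z_j)-\int\phi\,d\Phi\Big|\le\eta .
\]
Since $\eta$ and $\phi$ are arbitrary and $\Phi$ is continuous, the theorem follows. \qed

\section{Proof of auxiliary lemmas}\label{app:aux}

Marton's inequality (\cite{marton}; see \cite[Theorem 8.2]{blm}) states the following. If $\mu$ is a product law on a finite product space and $\mu'$ is any law on that space, there is a coupling of $\xi\sim\mu$ and $\xi'\sim\mu'$ with
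\begin{equation}\label{eq:marton}
\sum_j\Pr(\xi_j\ne\xi'_j)^2\le\tfrac12\KL(\mu'\,\|\,\mu).
\end{equation}
It is obtained by coupling successive conditional laws maximally, so it can be chosen measurably in $\mu'$.

\begin{proof}[Proof of Lemma \ref{lem:couple}]
Given $(X,\wt Y)$, use \eqref{eq:marton} to couple $T$ with a vector $\wt T$ that has the unconditional law of $T$. Then $\wt T$ is independent of $(X,\wt Y)$. By Jensen's inequality, $\sum_j\Pr(\wt T_j\ne T_j)^2$ is at most half the mutual information between $T$ and $(X,\wt Y)$. That information is at most $\log(M+1)$, because $T$ is independent of $X$ and $\wt Y$ takes at most $M+1$ values. Finally, generate $O$ from its conditional law given $(X,\wt Y,\wt T)$ using an independent uniform variable $\omega$. Repeat independently for each user.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Write $\mathbb S[h]=N^{-1/2}\sum_ih_i$ and $\rho=\sqrt{Ku/N}$. Call $(h_i)$ \emph{admissible with variance} $\sigma^2$ if $|h_i|\le C$ and, for each $k$, the $h_i$ with $i\in I_k$ are iid, centered and of variance at most $\sigma^2$, given the seed and all variables of the users outside $I_k$. Apply Bernstein's inequality in each fold. Outside an event of probability $2Ke^{-u}$,
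\begin{equation}\label{eq:bern}
|\mathbb S[h]|\le C\big(\sigma\sqrt{Ku}+Ku/\sqrt N\big),\qquad \max_k\Big|\frac1n\sum_{i\in I_k}h_i\Big|\le C\rho .
\end{equation}
This needs no independence between folds. We use \eqref{eq:bern} a bounded number of times, and work on the event where every use succeeds.

\emph{Moments.} Let $m^k$ be the mean of $(Y,\wh g_k(X),Y^2,Y\wh g_k(X),\wh g_k(X)^2)$ under $P$, with $\wh g_k$ held fixed. Let $m^k_{jt}$ be its mean given $T_j=t$. Replacing $(T_j,Y)$ by $(\wt T_j,\wt Y)$, and using that $\wt T_j$ is independent of $(X,\wt Y)$, gives $|m^k_{jt}-m^k|\le C\delta_j$. Let $\wh m_{jt}$ be the empirical moment vector of arm $t$. By \eqref{eq:bern},
\[
|N_{jt}/N-p_t|\le C\rho,\qquad \Big|\wh m_{jt}-\frac1K\sum_km^k_{jt}\Big|\le C\rho,\qquad |\wt m^k-m^k|\le C(\rho+1/M).
\]
Assumption \ref{ass} gives $Q(m^k_{jt};\beta)\ge c_0$ and $Q(m^k;\beta)\ge2c_1$ for every $\beta$. If $\rho$ and $1/M$ are small enough, then $v_{jt}\ge c_0/2$ and $n^{-1}\sum_{i\in I_k}e_i^2\ge c_1$. In particular $N\se_j^2\ge c$ and $v\ge c_1$. By Lipschitz continuity,
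\begin{equation}\label{eq:lip}
|b_{jt}-\beta_1(\wt m)|+|v_{jt}-v|+|N\se_j^2-\kappa v|\le C(\rho+\delta_j).
\end{equation}

\emph{The numerator.} Let $y_t=E[Y\mid T_j=t]$ and $\bar b=(N_{j0}b_{j1}+N_{j1}b_{j0})/(N_{j0}+N_{j1})$. Then
\begin{equation}\label{eq:id1}
\wh\tau_j-\tau_j=(\bar Y_{j1}-y_1)-(\bar Y_{j0}-y_0)-\bar b\,(\bar g_{j1}-\bar g_{j0}).
\end{equation}
Let $\chi_i=1\{T_{ij}=t\}$ and $\wt\chi_i=1\{\wt T_{ij}=t\}$, and let $\bar g$ be the average of $g_i$ over all users. We have
\begin{equation}\label{eq:id2}
\begin{aligned}
\sqrt N(\bar Y_{jt}-y_t)&=\frac N{N_{jt}}\,\mathbb S[\chi(Y-y_t)],\\
\sqrt N(\bar g_{jt}-\bar g)&=\frac N{N_{jt}}\big(\mathbb S[(\chi-p_t)g]-\bar g\,\mathbb S[\chi-p_t]\big).
\end{aligned}
\end{equation}
The three summands in \eqref{eq:id2} are admissible. So are their counterparts $\wt\chi(\wt Y-E\wt Y)$, $(\wt\chi-p_t)g$ and $\wt\chi-p_t$. All six normalized sums are therefore at most $C\sqrt{Ku}$ in absolute value. The difference between a summand and its counterpart is admissible with variance $C\delta_j$, since $|y_t-E\wt Y|\le C\delta_j$.

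In \eqref{eq:id1} and \eqref{eq:id2}, replace each summand by its counterpart, $N/N_{jt}$ by $1/p_t$, $E\wt Y$ by the sample mean of the $\wt Y_i$, and $\bar b$ by $\beta_1(\wt m)$. By \eqref{eq:bern} and \eqref{eq:lip}, these replacements change $\sqrt N(\wh\tau_j-\tau_j)$ by at most $C(\sqrt{Ku\,\delta_j}+Ku/\sqrt N)$. They turn it into $N^{-1/2}\sum_i\wt H_{ij}e_i$. Both quantities are at most $C\sqrt{Ku}$ in absolute value. Dividing by $\sqrt N\,\se_j$ and $\sqrt{\kappa v}$ respectively, and using \eqref{eq:lip}, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
Write each $f_l$ as $\bar f_l+(f_l-\bar f_l)$, do the same for $f'_l$, and expand. The terms are indexed by pairs $S,S'\subset[r]$. The term with $S=S'=\emptyset$ is the one subtracted in the lemma. For any other pair put
\[
F((\alpha_l)_{l\in S};B)=W(B)\prod_{l\in S}\big(f_l(\alpha_l;B)-\bar f_l\big)\prod_{l\notin S}\bar f_l ,
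\]
and define $F'(\,\cdot\,;A)$ likewise from $W'$, the $f'_l$ and $S'$. For a tuple of distinct indices write $j_S=(j_l)_{l\in S}$. We must bound the sum over tuples of $E[F(a_{j_S};B)F'(b_{j_{S'}};A)]$.

For $J\subset[M]$, let $F_J$ be the Hoeffding component of $F$ as a function of $B$, with its first arguments fixed. Let $\|F_J\|$ be its $L^2$ norm when those arguments are iid copies of $a_1$. Define $F'_J$ and $\|F'_J\|$ symmetrically. By orthogonality,
\[
\sum_J\|F_J\|^2\le\prod_{l\in S}q_l\prod_{l\notin S}q_l^2,\qquad \sum_J\|F'_J\|^2\le\prod_{l\in S'}q'_l\prod_{l\notin S'}(q'_l)^2 .
\]

Given $B$, the variable $F(a_{j_S};B)$ depends only on $a_{j_S}$ and is centered in each of these coordinates. So we may replace $F'$ by $F'_{j_S}$ in the expectation. The function $F'_{j_S}$ is still centered in each of its first arguments. Conditioning on $A$, we may therefore replace $F$ by $F_{j_{S'}}$. Since $A$ and $B$ are independent, Cauchy--Schwarz bounds the absolute value of the expectation by $\|F_{j_{S'}}\|\,\|F'_{j_S}\|$.

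A given set occurs as $j_{S'}$ for at most $r!M^{r-|S'|}$ tuples, and as $j_S$ for at most $r!M^{r-|S|}$ tuples. By Cauchy--Schwarz over tuples, the pair $(S,S')$ contributes at most
\[
r!\,M^r\prod_{l\in S}\sqrt{q_l/M}\prod_{l\notin S}q_l\prod_{l\in S'}\sqrt{q'_l/M}\prod_{l\notin S'}q'_l .
\]
Summing over $(S,S')\ne(\emptyset,\emptyset)$ gives the claim.
\end{proof}

\end{document}
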